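# The attainable multiplier sequences of the generalized Lanczos trust-region method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Lanczos trust-region (GLTR) method approaches the optimal Lagrangian multiplier $\lambda_{opt}$ of a trust-region subproblem through an increasing sequence $\lambda_0,\lambda_1,\ldots$. Jia and Wang estimated $\lambda_{opt}-\lambda_k$ in terms of the condition number $\kappa$ of the optimally shifted Hessian. We ask the converse question: which sequences occur, and how large must $\kappa$ be? We work in exact arithmetic and in the easy case, with all iterates on the trust-region boundary. Every finite, positive, strictly increasing sequence occurs, together with arbitrary positive residual norms before termination. For each such sequence of multipliers we determine the least possible $\kappa$, up to an absolute factor, by an explicit scalar recursion. As consequences, the smallest fraction of the error that step $k$ can remove is of order $\min\{k,\kappa\}/\kappa^2$, and the least $\kappa$ that allows the increment $\lambda_k-\lambda_{k-1}$ to grow by a factor $L\geq2$ on $r$ occasions is of order $L^{1-2^{-r}}$. We also show that $\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^2$ is exactly the largest ratio such that every sequence whose increments decay at least this fast is attained with condition number $\kappa$.

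**Key words.** trust-region subproblem, GLTR method, Lagrangian multiplier, prescribed convergence, lower bound, Hardy inequality

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric with eigenvalues $\alpha_1\geq\cdots\geq\alpha_n$, and let $g\neq0$ and $\Delta>0$. The trust-region subproblem (TRS) is
$$
\min_{\|s\|\leq\Delta}\ q(s)=g^Ts+\tfrac12s^TAs. \tag{1.1}
$$
A feasible $s_{opt}$ solves (1.1) exactly when some $\lambda_{opt}\geq0$ satisfies [3]
$$
(A+\lambda_{opt}I)s_{opt}=-g,\qquad \lambda_{opt}(\Delta-\|s_{opt}\|)=0,\qquad A+\lambda_{opt}I\succeq0. \tag{1.2}
$$
The GLTR method [7] solves (1.1) on $\mathcal K_k(g,A)=\mathrm{span}\{g,Ag,\ldots,A^kg\}$ for $k=0,1,\ldots$. This gives an iterate $s_k$ and a multiplier $\lambda_k$. Following Jia and Wang [11], we treat the easy case with the constraint active from the start. Thus every TRS in this paper satisfies
$$
A+\lambda_{opt}I\succ0,\qquad \lambda_0>0, \tag{1.3}
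$$
and arithmetic is exact. We write
$$
a=\alpha_n+\lambda_{opt},\qquad b=\alpha_1+\lambda_{opt},\qquad \kappa=\frac ba,\qquad t=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}, \tag{1.4}
$$
and call $\kappa$ the condition number of the TRS.

The earlier work closest to ours falls into three groups.

- *Upper bounds.* Lukšan, Matonoha and Vlček [12] prove that the multipliers are monotone. Zhang, Shen and Li [16] bound the errors of $s_k$ and $q(s_k)$, and Gould and Simoncini [8] bound the residual. Jia and Wang [11] obtain a-priori estimates for $\lambda_{opt}-\lambda_k$ and identify the convergence factor $t^2$. Feng and Wu [5] give non-asymptotic bounds for the multiplier.
- *Lower bounds.* Carmon and Duchi [2] prove upper and lower bounds for the objective value. Zhou, Bai and Li [17] derive error bounds for an equality constrained variant and test their sharpness on constructed examples.
- *Prescribed convergence.* For the conjugate gradient (CG) method one can prescribe the residual norms [10], and the energy norms of the errors along with them [13]. Analogous theorems hold for GMRES residuals [9] and Arnoldi Ritz values [4].

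As far as we know, it has not been determined which sequences $\lambda_0,\lambda_1,\ldots$ the GLTR method can produce, either with or without a bound on $\kappa$. The answer sets the limit for any a-priori theory of the multipliers based on $\kappa$.

We call a sequence $0<\lambda_0<\cdots<\lambda_N$ with $N\geq1$ a *history*. A TRS *realizes* it if its Lanczos process breaks down at iteration $N$ and its GLTR multipliers are these numbers. In that case $\lambda_N=\lambda_{opt}$. The increments and errors of a history are
$$
d_k=\lambda_k-\lambda_{k-1},\qquad \varepsilon_k=\lambda_N-\lambda_k .
$$
Set $\tau_0=1$, and for $k=1,\ldots,N$ let $\tau_k$ be the positive root of the quadratic equation
$$
\tau_k^2=1+\sum_{j=1}^k\frac{\lambda_k-\lambda_{j-1}}{\lambda_j-\lambda_{j-1}}\,\tau_j. \tag{1.5}
$$
Let $\Gamma$ be the smallest $K>0$ such that
$$
\varepsilon_{k-1}\sum_{j=1}^k\frac{\min\{\tau_j,K\}}{d_j}\leq K^2,\qquad k=1,\ldots,N. \tag{1.6}
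$$
The number $\Gamma$ depends only on the ratios of the increments. Our main result is the following.

**Theorem 1.1.** *Let a history be given.*

(i) *Every TRS that satisfies (1.3) and realizes the history has $\kappa\geq\Gamma/8$.*

(ii) *For every $\Delta>0$, $a\geq5\varepsilon_0$ and $b\geq352\,\Gamma a$, the history is realized by a TRS of order $N+3$ that satisfies (1.3) and has these values of $\Delta$, $a$ and $b$.*

*In particular, the infimum of $\kappa$ over all realizations lies between $\Gamma/8$ and $352\,\Gamma$.*

So, up to an absolute factor in $\kappa$, the inequalities (1.6) are all that the condition number says about the multipliers. We draw three further conclusions.

First, every history with $d_{k+1}\leq t^2d_k$ for all $k$ is realized with condition number $\kappa$, and no larger ratio has this property. Second, every step satisfies
$$
\lambda_{opt}-\lambda_k\leq\Big(1-\frac1{2\kappa+\kappa^2/(k+1)}\Big)(\lambda_{opt}-\lambda_{k-1}), \tag{1.7}
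$$
and the denominator has the right order for all $k\geq1$ and $\kappa>1$. Third, the least $\kappa$ that permits $r$ indices with $d_{k+1}\geq Ld_k$, where $L\geq2$, is of order $L^{1-2^{-r}}$.

The proof of (i) uses the matrices $M_k$ of order $2(k+1)$ through which Jia and Wang analyze the method. We show that a weighted sum of their characteristic polynomials interpolates the squared traces of the inverses of the shifted Lanczos matrices. This sum is convex to the right of the multipliers, so no linearization around $\lambda_{opt}$ is needed and the result holds from the first step.

Section 2 collects the tools. Section 3 shows that the multipliers and residual norms can be prescribed freely. Sections 4 and 5 prove parts (i) and (ii) of Theorem 1.1. Section 6 proves the three further conclusions, and section 7 closes the paper.

We write $\|\cdot\|$ for the 2-norm and $e_i$ for the $i$th coordinate vector. Empty sums are zero.

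## 2. Preliminaries

### 2.1. The GLTR method

Replacing $g$ by $g/\Delta$ and $\Delta$ by $1$ preserves the multipliers and divides the residuals by $\Delta$. We therefore take $\Delta=1$ in all proofs. Multiplying $A$ and $g$ by a positive number multiplies $a$, $b$ and all multipliers by that number. We call this *rescaling*.

Let the Lanczos process started at $g$ break down at iteration $N$, and put $\beta_0=\|g\|$. For $k\leq N$, the projection $T_k$ of $A$ onto $\mathcal K_k(g,A)$ is tridiagonal with diagonal $\delta_0,\ldots,\delta_k$. We choose the signs of the Lanczos vectors so that its off-diagonal entries are $-\beta_1,\ldots,-\beta_k$ with $\beta_j>0$. The eigenvalues of $T_k+\lambda_{opt}I$ lie in $[a,b]$.

Let $J_k$ be the open half-line of all $\lambda$ with $T_k+\lambda I\succ0$, so that $J_k\subseteq J_{k-1}$. Every eigenvector of $T_k$ has a nonzero first entry. Hence
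$$
\phi_k(\lambda)=\beta_0^2\,e_1^T(T_k+\lambda I)^{-2}e_1
$$
is convex on $J_k$ and decreases strictly from $+\infty$ to $0$. By (1.2) for the projected problem, the root of $\phi_k=1$ in $J_k$ is the multiplier $\lambda_k$ whenever it is positive. Lemma 2.1 below gives $\phi_k>\phi_{k-1}$ on $J_k$, so these roots increase strictly. Under (1.3) we thus have
$$
\phi_k(\lambda_k)=1,\qquad 0<\lambda_0<\cdots<\lambda_N=\lambda_{opt}.
$$
The residual norm is [7]
$$
\|(A+\lambda_kI)s_k+g\|=\beta_{k+1}\beta_0\,|e_{k+1}^T(T_k+\lambda_kI)^{-1}e_1|,\qquad k<N. \tag{2.1}
$$

Conversely, take any such tridiagonal $T_N$ and any $\beta_0>0$ for which the root of $\phi_0=1$ is positive. Then $A=T_N$ and $g=\beta_0e_1$ define a TRS that satisfies (1.3) and has the Lanczos matrices $T_k$. If the spectrum of $T_N+\lambda_NI$ lies in a given interval $[a,b]$ with $a>0$, we may append the diagonal entries $a-\lambda_N$ and $b-\lambda_N$ to $A$ and two zeros to $g$. This *padding* leaves the history unchanged and makes (1.4) hold for the given $a$ and $b$.

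### 2.2. A factorization of the shifted inverse

Let $\pi_k(\lambda)=\det(T_k+\lambda I)$, with $\pi_{-1}=1$ and $\pi_{-2}=0$. Define the following functions of $\lambda$:
$$
P_k=\frac{\pi_{k-1}}{\beta_0\cdots\beta_k},\qquad R_k=\sum_{j=0}^kP_j^2,\qquad w_k=\frac{(\beta_0\cdots\beta_k)^2}{\pi_{k-1}\pi_k},\qquad \Theta_k=\frac{\pi_k'}{\pi_k}=\mathrm{tr}\,(T_k+\lambda I)^{-1}.
$$
They are positive on $J_k$, and $w_k$ and $\Theta_k$ are decreasing there. Put $\phi_{-1}=\Theta_{-1}=0$ and $p_l=(P_0,\ldots,P_l,0,\ldots,0)^T$. The next two lemmas restate classical CG relations [10] in this notation.

**Lemma 2.1.** *On $J_k$ we have*
$$
(T_k+\lambda I)^{-1}=\sum_{l=0}^kw_l\,p_lp_l^T, \tag{2.2}
$$
$$
\Theta_k-\Theta_{k-1}=w_kR_k,\qquad \phi_k-\phi_{k-1}=w_k(\Theta_k+\Theta_{k-1}). \tag{2.3}
$$

*Proof.* By the recurrence $\pi_j=(\delta_j+\lambda)\pi_{j-1}-\beta_j^2\pi_{j-2}$, the first $l$ entries of $(T_k+\lambda I)p_l$ vanish and the next one is $\pi_l/(\beta_0\cdots\beta_l)$. So the $p_l$ are conjugate with respect to $T_k+\lambda I$, and $p_l^T(T_k+\lambda I)p_l=1/w_l$. This proves (2.2).

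Taking traces gives $\Theta_k=\sum_{l\leq k}w_lR_l$. The $(1,1)$ entry gives $\beta_0^2e_1^T(T_k+\lambda I)^{-1}e_1=\sum_{l\leq k}w_l$. Differentiating the latter yields $\phi_k=-\sum_{l\leq k}w_l'$, and $-w_l'=w_l(\Theta_l+\Theta_{l-1})$. ∎

Let $H=T_N+\lambda_NI$. For $z=(z_0,\ldots,z_N)^T\neq0$ put $v_l=p_l^Tz$ and $v_{-1}=0$. Then (2.2) gives
$$
\frac{\|z\|^2}{z^TH^{-1}z}=\frac{\sum_{l=0}^N(v_l-v_{l-1})^2/P_l^2}{\sum_{l=0}^Nw_lv_l^2}, \tag{2.4}
$$
where the functions are evaluated at $\lambda_N$. The extreme values of this quotient are the extreme eigenvalues of $H$. This is the classical view of a Jacobi matrix as a Stieltjes string.

**Lemma 2.2.** *Evaluate all functions at $\lambda_N$, and let $E_k=\sum_{l>k}w_l$. For $0\leq k<N$,*
$$
R_{k+1}E_k\leq\frac1a,\qquad 2\Theta_kE_k\leq1-\phi_k\leq\Big(2\Theta_k+\frac1a\Big)E_k,\qquad E_k\leq4t^{2k}E_0. \tag{2.5}
$$

*Proof.* We have $p_j^Tp_l=R_j$ for $j\leq l$. For $z=p_{k+1}$, relation (2.2) gives $E_kR_{k+1}^2\leq z^TH^{-1}z\leq R_{k+1}/a$. This is the first inequality.

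Split the unit vector $\beta_0H^{-1}e_1=\sum_lw_lp_l$ as $x_k+y_k$, where $x_k=\sum_{l\leq k}w_lp_l$. Then
$$
\|x_k\|^2=\phi_k,\qquad x_k^Ty_k=\Theta_kE_k,\qquad y_k^THy_k=E_k.
$$
Hence $1-\phi_k=2\Theta_kE_k+\|y_k\|^2$ with $\|y_k\|^2\leq E_k/a$, which gives the middle pair of inequalities.

Finally, $y_k$ has the least $H$-norm in $y_0+\mathrm{span}\{e_1,\ldots,e_{k+1}\}$. This set contains $p(H)y_0$ whenever $\deg p\leq k$ and $p(0)=1$, because $Hy_0\in\mathrm{span}\{e_1,e_2\}$. The scaled Chebyshev polynomial satisfies $|p|\leq2t^k$ on $[a,b]$, which gives the last inequality. ∎

### 2.3. A Hardy inequality and the number $\Gamma$

We use the discrete form of the weighted Hardy inequality of Muckenhoupt [15]; see Miclo [14].

**Lemma 2.3** ([14, 15]). *Let $m_l,\ell_l>0$ for $0\leq l\leq N$, and let $B=\max_k\big(\sum_{l\leq k}\ell_l\big)\big(\sum_{l\geq k}m_l\big)$. For all real $v_0,\ldots,v_N$, with $v_{-1}=0$,*
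$$
\sum_{l=0}^Nm_lv_l^2\leq4B\sum_{l=0}^N\frac{(v_l-v_{l-1})^2}{\ell_l}.
$$

We also need three elementary facts about (1.5) and (1.6). First, subtracting consecutive equations in (1.5) gives
$$
\tau_k^2-\tau_{k-1}^2=d_k\Sigma_k,\qquad \Sigma_k=\sum_{j=1}^k\frac{\tau_j}{d_j}, \tag{2.6}
$$
so $\tau_k$ and $\Sigma_k$ are increasing.

Second, suppose that positive numbers $\hat\tau_1,\ldots,\hat\tau_l$ satisfy (1.5) for $k\leq l$ with "$\geq$" in place of "$=$". Then $\hat\tau_k\geq\tau_k$ for $k\leq l$, by induction. We call such a sequence a *supersolution*.

Third, the left side of (1.6) divided by $K^2$ decreases strictly in $K$. So (1.6) holds exactly for $K\geq\Gamma$. The case $k=1$ shows that $\Gamma\geq1$.

## 3. Prescribing $\lambda_k$ and $\|(A+\lambda_kI)s_k+g\|$

Each Lanczos step introduces two numbers, $\beta_k$ and $\delta_k$. The first controls a residual norm, and the second controls a multiplier.

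**Lemma 3.1.** *Let $k\geq1$, and let $\beta_0$ and $T_{k-1}$ be given, with multiplier $\lambda_{k-1}>0$. For every $\beta_k>0$ and every $\lambda>\lambda_{k-1}$, exactly one $\delta_k\in\mathbb R$ gives $\lambda_k=\lambda$.*

*Proof.* Since $\lambda\in J_{k-1}$, we have $\lambda\in J_k$ if and only if
$$
\frac{\pi_k}{\pi_{k-1}}=\delta_k+\lambda-\beta_k^2\frac{\pi_{k-2}}{\pi_{k-1}}>0.
$$
The left side equals $1/(w_kP_k^2)$. So the admissible values of $\delta_k$ correspond bijectively to the values $w=w_k(\lambda)\in(0,\infty)$. By (2.3), the equation $\phi_k(\lambda)=1$ reads
$$
R_kw^2+2\Theta_{k-1}w=1-\phi_{k-1}(\lambda).
$$
The coefficients and the right side are positive and independent of $\delta_k$. Hence there is exactly one positive root. ∎

**Theorem 3.2.** *Let a history and positive numbers $\Delta,\beta_0,\rho_0,\ldots,\rho_{N-1}$ be given. There is a TRS of order $N+1$ with radius $\Delta$ and $\|g\|=\beta_0$ that satisfies (1.3), realizes the history, and has*
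$$
\|(A+\lambda_kI)s_k+g\|=\rho_k,\qquad k=0,\ldots,N-1.
$$
*It is unique up to an orthogonal change of variables.*

*Proof.* The equation $\phi_0(\lambda_0)=1$ with $\lambda_0\in J_0$ forces $\delta_0=\beta_0-\lambda_0$. Suppose that $T_{k-1}$ has been determined. By (2.1) and (2.2), the residual norm at iteration $k-1$ is $\beta_k$ times the positive number $(w_{k-1}P_{k-1})(\lambda_{k-1})$. Thus $\rho_{k-1}$ determines $\beta_k$, and Lemma 3.1 determines $\delta_k$. So $T_N$ exists and is unique. Any realization of order $N+1$ becomes $(T_N,\beta_0e_1)$ in its Lanczos basis. ∎

**Remark 3.1.** The bounds of [11] for $\lambda_{opt}-\lambda_k$ decay like the squares of those for the residual norm. By Theorem 3.2, the two quantities themselves are unrelated before termination unless something is known about the spectrum.

## 4. A lower bound for $\kappa$ in terms of $\lambda_0,\ldots,\lambda_N$

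Jia and Wang [11], building on [1, 6], regard $\lambda_k$ as the rightmost eigenvalue of
$$
M_k=\begin{pmatrix}-T_k&\beta_0^2e_1e_1^T\\ I&-T_k\end{pmatrix}.
$$
Its characteristic polynomial is $\det\big((T_k+\lambda I)^2-\beta_0^2e_1e_1^T\big)=\pi_k^2(1-\phi_k)$. Define
$$
u_k=P_k^2(1-\phi_{k-1}),\qquad U_k=u_0+u_1+\cdots+u_k.
$$
Then $u_0=\beta_0^{-2}$ is constant, and $u_k(\lambda)=\det(\lambda I-M_{k-1})/(\beta_0\cdots\beta_k)^2$ for $k\geq1$.

**Lemma 4.1.** *For $1\leq k\leq N$ we have $u_k(\lambda_{k-1})=0$, and $u_k$ and $U_k$ are convex on $[\lambda_{k-1},\infty)$.*

*Proof.* The first claim follows from $\phi_{k-1}(\lambda_{k-1})=1$. If $\operatorname{Re}\lambda>\lambda_{k-1}$, then $\pi_{k-1}(\lambda)\neq0$, and the spectral decomposition of $T_{k-1}$ gives $|\phi_{k-1}(\lambda)|\leq\phi_{k-1}(\operatorname{Re}\lambda)<1$. So all zeros of the real polynomial $u_k$ have real part at most $\lambda_{k-1}$.

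Its monic real linear and quadratic factors therefore have nonnegative coefficients in the variable $\lambda-\lambda_{k-1}$. The leading coefficient of $u_k$ is positive, so $u_k$ also has nonnegative coefficients in this variable and is convex on $[\lambda_{k-1},\infty)$. Summing gives the claim for $U_k$. ∎

**Lemma 4.2.** *For $0\leq k\leq N$,*
$$
U_k=\Theta_{k-1}^2+R_k(1-\phi_{k-1})\ \text{ on }J_{k-1},\qquad U_k=\Theta_k^2+R_k(1-\phi_k)\ \text{ on }J_k, \tag{4.1}
$$
*where $J_{-1}=\mathbb R$. In particular, for $k\geq1$,*
$$
U_k(\lambda_{k-1})=\Theta_{k-1}(\lambda_{k-1})^2,\qquad U_k(\lambda_k)=\Theta_k(\lambda_k)^2. \tag{4.2}
$$

*Proof.* Relation (2.3) gives $\Theta_k^2-\Theta_{k-1}^2=R_k(\phi_k-\phi_{k-1})$, so the first identity in (4.1) implies the second. Adding $u_{k+1}$ to the second gives the first with $k+1$ in place of $k$. For $k=0$ the first identity reads $U_0=P_0^2$, which is true. ∎

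These two lemmas give a pair of inequalities that hold at every step.

**Theorem 4.3.** *Assume (1.3). Let $\theta_k=b\,\Theta_k(\lambda_k)$, $S_0=0$ and $S_k=(\theta_k^2-\theta_{k-1}^2)/d_k$. Then $\theta_k\geq k+1$ for $0\leq k\leq N$, and for $1\leq k\leq N$,*
$$
S_k\geq S_{k-1}+\frac{\theta_k}{d_k}, \tag{4.3}
$$
$$
\varepsilon_{k-1}S_k\leq\kappa(\kappa+2\theta_{k-1}). \tag{4.4}
$$

*Proof.* The eigenvalues of $T_k+\lambda_kI$ lie in $(0,b]$. Hence $\theta_k\geq k+1$. For the same reason, the last diagonal entry $(w_kP_k^2)(\lambda_k)$ of its inverse is at least $1/b$.

By (4.2), $S_k$ is the slope of the chord of $b^2U_k=b^2U_{k-1}+b^2u_k$ over $[\lambda_{k-1},\lambda_k]$. The first summand contributes at least $S_{k-1}$. Indeed, it is constant if $k=1$ and convex on $[\lambda_{k-2},\infty)$ if $k\geq2$. For the second summand we have $u_k(\lambda_{k-1})=0$ and, by (2.3),
$$
u_k(\lambda_k)=\big(P_k^2w_k(\Theta_k+\Theta_{k-1})\big)(\lambda_k)\geq\frac{\theta_k}{b^2}.
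$$
This proves (4.3).

By convexity, $S_k$ is at most the slope of the chord of $b^2U_k$ over $[\lambda_{k-1},\lambda_N]$. Using (4.1), the fact that $\Theta_{k-1}$ decreases, and then (2.5), we obtain
$$
\begin{aligned}
\varepsilon_{k-1}S_k&\leq b^2\big(U_k(\lambda_N)-U_k(\lambda_{k-1})\big)\\
&\leq b^2R_k(\lambda_N)\big(1-\phi_{k-1}(\lambda_N)\big)\\
&\leq\frac{b^2}a\Big(2\Theta_{k-1}(\lambda_N)+\frac1a\Big)\leq\kappa(2\theta_{k-1}+\kappa).
\end{aligned}
$$
This is (4.4). ∎

It remains to eliminate the $\theta_k$, which are not determined by the history.

*Proof of Theorem 1.1(i).* By (4.3), the sequences $S_k$ and $\theta_k$ increase, and $S_l\geq\sum_{j=1}^l\theta_j/d_j$. Since $\theta_k^2=\theta_0^2+\sum_{l=1}^kd_lS_l$ and $\theta_0\geq1$, the $\theta_k$ form a supersolution of (1.5). Hence $\tau_k\leq\theta_k$.

Put $\Omega_j=(\kappa^2+\theta_j^2)^{1/2}$. By (4.4) and the Cauchy–Schwarz inequality,
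$$
S_j\leq S_{j+1}\leq\frac{\sqrt5\,\kappa\,\Omega_j}{\varepsilon_j},\qquad 0\leq j<N. \tag{4.5}
$$
From (4.3) and summation by parts,
$$
\sum_{j=1}^k\frac{\theta_j}{\Omega_jd_j}\leq\sum_{j=1}^k\frac{S_j-S_{j-1}}{\Omega_j}=\frac{S_k}{\Omega_k}+\sum_{j=1}^{k-1}S_j\Big(\frac1{\Omega_j}-\frac1{\Omega_{j+1}}\Big).
$$
The first term on the right is at most $\sqrt5\kappa/\varepsilon_{k-1}$. Since $\Omega_{j+1}^2-\Omega_j^2=d_{j+1}S_{j+1}$ and $\Omega_j\geq\kappa$, inequality (4.5) gives
$$
S_j\Big(\frac1{\Omega_j}-\frac1{\Omega_{j+1}}\Big)\leq\frac{d_{j+1}S_{j+1}^2}{2\Omega_j^3}\leq\frac{5\kappa}2\,\frac{d_{j+1}}{\varepsilon_j^2}.
$$
For $j\leq k-2$ we have $d_{j+1}/\varepsilon_j^2\leq1/\varepsilon_{j+1}-1/\varepsilon_j$, and also $d_k/\varepsilon_{k-1}^2\leq1/\varepsilon_{k-1}$. So these fractions sum to at most $2/\varepsilon_{k-1}$, and
$$
\varepsilon_{k-1}\sum_{j=1}^k\frac{\theta_j}{\Omega_jd_j}\leq(5+\sqrt5)\kappa. \tag{4.6}
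$$

Now take $K=8\kappa$. Then $\Omega_j\leq\frac{\sqrt{65}}8\max\{\theta_j,K\}$, so
$$
\min\{\tau_j,K\}\leq\min\{\theta_j,K\}=\frac{K\theta_j}{\max\{\theta_j,K\}}\leq\frac{\sqrt{65}}8\,K\,\frac{\theta_j}{\Omega_j}.
$$
Since $\frac{\sqrt{65}}8(5+\sqrt5)<8$, inequality (4.6) implies (1.6). Therefore $\Gamma\leq8\kappa$. ∎

## 5. A TRS with prescribed multipliers and nearly minimal $\kappa$

Lemma 3.1 leaves the $\beta_k$ free. The next lemma chooses them so that the quotient (2.4) is close to an explicit model. Its error bound does not depend on $N$.

**Lemma 5.1.** *Let a history and numbers $c_1,\ldots,c_N>0$ be given. Put*
$$
\sigma_k=\Big(1+\sum_{j=1}^kc_j(\lambda_k-\lambda_{j-1})\Big)^{1/2}\quad(0\leq k\leq N),\qquad \eta=\sum_{k=1}^Nd_k\sigma_k,
$$
$$
\ell_0=m_0=1,\qquad \ell_k=\frac{c_k}2,\qquad m_k=\frac{2d_k}{\sigma_k+\sigma_{k-1}}\quad(1\leq k\leq N).
$$
*Suppose that $\eta\leq1/25$ and that, for all nonzero $(v_0,\ldots,v_N)$ with $v_{-1}=0$,*
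$$
0<\hat a\leq Q(v):=\frac{\sum_k(v_k-v_{k-1})^2/\ell_k}{\sum_km_kv_k^2}\leq\hat b.
$$
*Then the history is realized by a pair $(T_N,e_1)$ for which the spectrum of $T_N+\lambda_NI$ lies in $[e^{-16\eta}\hat a,\ e^{16\eta}\hat b]$.*

*Proof.* Take $\beta_0=1$ and $\delta_0=1-\lambda_0$. Given $T_{k-1}$, the value $u_k(\lambda_k)$ is a fixed positive number divided by $\beta_k^2$. Choose $\beta_k$ so that
$$
u_k(\lambda_k)=c_kd_k, \tag{5.1}
$$
and then choose $\delta_k$ by Lemma 3.1. The resulting pair realizes the history. Since $\sigma_k$ increases, we have $\varepsilon_k\sigma_k\leq\eta$ for all $k$. We estimate $P_k$ and $w_k$ in three steps.

*Step 1: the traces.* We prove by induction that
$$
\sigma_k\leq\Theta_k(\lambda_k)\leq e^{2\eta}\sigma_k\leq2\sigma_k. \tag{5.2}
$$
For $k=0$ we have $\Theta_0(\lambda_0)=\sigma_0=1$.

Note that $(\log\pi_j)'=\Theta_j$ and $0\leq-\Theta_j'=\mathrm{tr}\,(T_j+\lambda I)^{-2}\leq\Theta_j^2$. So (5.2) at an index $j$ implies that
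$$
\log\pi_j\ \text{ and }\ \log\Theta_j\ \text{ each vary by at most }2\eta\text{ on }[\lambda_j,\lambda_N]. \tag{5.3}
$$
Assume (5.2) for all indices below $k$, and let $1\leq j\leq k$. The convexity of $u_j$ and (5.1) give
$$
u_j(\lambda_k)\geq c_j(\lambda_k-\lambda_{j-1}).
$$
In the other direction, $1-\phi_{j-1}$ is concave and vanishes at $\lambda_{j-1}$, while (5.3) for $j-1$ gives $P_j(\lambda_k)^2\leq e^{4\eta}P_j(\lambda_j)^2$. Hence
$$
u_j(\lambda_k)\leq e^{4\eta}c_j(\lambda_k-\lambda_{j-1}).
$$
Summing over $j$ and using (4.2) proves (5.2) at $k$.

*Step 2: the slopes.* For $k\geq1$ let $\nu_k=(1-\phi_{k-1}(\lambda_k))/d_k$. Then $\nu_k=-\phi_{k-1}'(\xi)$ for some $\xi\in(\lambda_{k-1},\lambda_k)$. Write
$$
\phi_{k-1}=\phi_0+\sum_{j=1}^{k-1}f_j,\qquad f_j=w_j(\Theta_j+\Theta_{j-1}).
$$
Since $\phi_0(\lambda)=(1+\lambda-\lambda_0)^{-2}$, we have $2e^{-3\eta}\leq-\phi_0'(\xi)\leq2$. Each $f_j$ is positive and decreasing, with $f_j(\lambda_j)=\nu_jd_j$ and
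$$
-\frac{f_j'}{f_j}\leq\Theta_j+\Theta_{j-1}+\frac{\Theta_j^2+\Theta_{j-1}^2}{\Theta_j+\Theta_{j-1}}\leq3\Theta_j.
$$
By (5.2), it follows that $0\leq-f_j'(\xi)\leq6\sigma_jd_j\nu_j$. Therefore $\max_k\nu_k\leq2+6\eta\max_k\nu_k$. As $\eta\leq1/25$, we obtain
$$
2e^{-3\eta}\leq\nu_k\leq\frac2{1-6\eta}\leq2e^{7\eta}. \tag{5.4}
$$

*Step 3: the quotient.* At $\lambda=\lambda_k$ with $k\geq1$, relations (5.1) and (2.3) give
$$
P_k^2=\frac{c_k}{\nu_k},\qquad w_k=\frac{\nu_kd_k}{\Theta_k+\Theta_{k-1}}.
$$
By (5.2) and (5.3), the last denominator is within a factor $e^{2\eta}$ of $\sigma_k+\sigma_{k-1}$. By (5.3), moving from $\lambda_k$ to $\lambda_N$ multiplies $P_k^2$ by a number in $[1,e^{4\eta}]$ and $w_k$ by a number in $[e^{-4\eta},1]$. Together with (5.4), this gives
$$
e^{-7\eta}\leq\frac{P_k(\lambda_N)^2}{\ell_k}\leq e^{7\eta},\qquad e^{-9\eta}\leq\frac{w_k(\lambda_N)}{m_k}\leq e^{9\eta}.
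$$
These bounds also hold for $k=0$, where $P_0=1$ and $w_0(\lambda_N)=1/(1+\varepsilon_0)$. Thus the quotient (2.4) is within a factor $e^{16\eta}$ of $Q(v)$. ∎

*Proof of Theorem 1.1(ii).* Rescaling does not change $\tau_k$ or $\Gamma$, so we may assume that $a=1/(16\Gamma)$. Then $\varepsilon_0\leq1/(80\Gamma)$ and $b\geq22$. We apply Lemma 5.1 with
$$
c_1=\frac{\tau_1}{d_1},\qquad c_k=\frac{\tau_k}{d_k}+\frac{\tau_{k-1}}{d_{k-1}}\quad(k\geq2).
$$
Then $\Sigma_k\leq c_1+\cdots+c_k\leq2\Sigma_k$ and $\sigma_k^2-\sigma_{k-1}^2=d_k(c_1+\cdots+c_k)$. Comparing with (2.6), we find
$$
\tau_k\leq\sigma_k\leq\sqrt2\,\tau_k. \tag{5.5}
$$
Let $\bar\tau_k=\max\{\tau_k,\Gamma\}$. For $j\leq k$ we have $\tau_j\leq\min\{\tau_j,\Gamma\}\,\bar\tau_k/\Gamma$. So (1.6) with $K=\Gamma$ gives
$$
X_k:=\varepsilon_{k-1}\Sigma_k\leq\Gamma\bar\tau_k. \tag{5.6}
$$

*The size of $\eta$.* By (2.6) and (5.6),
$$
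\bar\tau_k-\bar\tau_{k-1}\leq\frac{\tau_k^2-\tau_{k-1}^2}{\bar\tau_k}\leq\frac{\Gamma d_k}{\varepsilon_{k-1}}.
$$
Since $\bar\tau_0=\Gamma$, summation by parts gives
$$
\sum_{k=1}^Nd_k\bar\tau_k=\varepsilon_0\Gamma+\sum_{k=1}^N\varepsilon_{k-1}(\bar\tau_k-\bar\tau_{k-1})\leq2\Gamma\varepsilon_0.
$$
Hence $\eta\leq2\sqrt2/80<1/25$ and $e^{16\eta}<1.9$.

*The upper bound for $Q$.* We have $Q\leq2\max_k(\ell_k^{-1}+\ell_{k+1}^{-1})/m_k$, where $\ell_{N+1}^{-1}=0$. For $k\geq1$, both $\ell_k^{-1}$ and $\ell_{k+1}^{-1}$ are at most $2d_k/\tau_k$, while $m_k\geq d_k/(\sqrt2\tau_k)$ by (5.5). For $k=0$ the ratio is $1+2d_1/\tau_1\leq2$. Thus $Q\leq8\sqrt2$.

*The lower bound for $Q$.* Fix $k\geq1$, and put
$$
\zeta_l=\big(\tau_{k-1}^2+\Sigma_k(\lambda_l-\lambda_{k-1})\big)^{1/2},\qquad l\geq k-1.
$$
By (2.6), $\zeta_l\leq\tau_l$ and $\zeta_k=\tau_k$. Therefore
$$
\Sigma_k\sum_{l\geq k}\frac{m_l}2\leq\sum_{l\geq k}\frac{\Sigma_kd_l}{\zeta_l+\zeta_{l-1}}=\zeta_N-\zeta_{k-1}\leq\frac{X_k}{\zeta_N}\leq\frac{X_k}{\max\{\tau_k,\sqrt{X_k}\}}\leq\Gamma,
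$$
where the last step uses (5.6). Moreover, $\sum_{l\leq k}\ell_l\leq1+\Sigma_k$ and $\sum_{l\geq1}m_l\leq\varepsilon_0$. So the product in Lemma 2.3 is at most $2\Gamma+\varepsilon_0$ for $k\geq1$, and it is at most $1+\varepsilon_0$ for $k=0$. Hence $4B\leq8.05\,\Gamma$ and $Q\geq1/(8.05\,\Gamma)$.

Since $1.9\cdot8.05<16$ and $1.9\cdot8\sqrt2<22$, Lemma 5.1 gives a realization for which the spectrum of $T_N+\lambda_NI$ lies in $[a,b]$. Padding completes the proof. ∎

Part (ii) prescribes $a$, $b$ and $\lambda_{opt}$, and adding a constant to all multipliers does not change $\Gamma$. So the same errors $\varepsilon_k$ can be produced with $A$ positive definite, by taking $\varepsilon_0<\lambda_{opt}<a$, or with $A$ indefinite, by taking $a<\lambda_{opt}<b$.

## 6. Examples

We now treat three families of histories. Each gives a bound for the GLTR method together with problems that show its sharpness.

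**Example 1: geometric histories.** An absolute factor in $\kappa$ changes the factor $t^2$, so Theorem 1.1 alone cannot identify the exact linear rate. Lemma 5.1 is precise enough to do so.

**Theorem 6.1.** *Let $\kappa>1$, and let $t$ be given by (1.4).*

(i) *Every history with $d_{k+1}\leq t^2d_k$ for $1\leq k<N$ is realized by a TRS with condition number $\kappa$.*

(ii) *Every TRS that satisfies (1.3) and has condition number at most $\kappa$ obeys*
$$
\lambda_{opt}-\lambda_k\leq4(2k+3)\,\kappa\,t^{2k}(\lambda_{opt}-\lambda_0). \tag{6.1}
$$

*Consequently, $t^2$ cannot be replaced in (i) by any larger number independent of $N$.*

*Proof.* (i) Put $\sigma_0=1$. Recursively, let $\sigma_k$ be the positive root of
$$
\sigma_k^2-\sigma_{k-1}^2=d_k(c_1+\cdots+c_{k-1})+\sigma_k+\sigma_{k-1},
$$
and set $c_k=(\sigma_k+\sigma_{k-1})/d_k$. These are the $\sigma_k$ of Lemma 5.1, and $\ell_km_k=1$ for all $k$. With $\xi_k=\sqrt{m_k}\,v_k$ we get
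$$
Q(v)=\frac{\|(I-Z)\xi\|^2}{\|\xi\|^2},
$$
where $Z$ has the subdiagonal entries $(m_k/m_{k-1})^{1/2}$ and no other nonzero entries.

For $k\geq2$ we have $m_k/m_{k-1}<d_k/d_{k-1}\leq t^2$. Now rescale the history by a small factor. This leaves the $\sigma_k$ and these ratios unchanged, while $m_1/m_0$ and $\eta$ tend to zero. So $\|Z\|\leq t'$ for a fixed $t'<t$. Lemma 5.1 gives a condition number of at most $e^{32\eta}\big(\frac{1+t'}{1-t'}\big)^2$, which is below $\big(\frac{1+t}{1-t}\big)^2=\kappa$ for small $\eta$. Scale back and pad.

(ii) The right side of (6.1) is nondecreasing in $\kappa$, so we may take $\kappa$ to be the actual condition number. Let $k<N$. The eigenvalues of $T_k+\lambda_NI$ lie in $(\varepsilon_k,b]$, and $\phi_k(\lambda_k)=1$. Hence $\phi_k(\lambda_N)\leq(1-\varepsilon_k/b)^2\leq1-\varepsilon_k/b$. By (2.5) and $\Theta_k(\lambda_N)\leq(k+1)/a$,
$$
\varepsilon_k\leq(2k+3)\kappa E_k\leq4(2k+3)\kappa t^{2k}E_0.
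$$
At $\lambda_N$ we also have $\phi_0=(1-\varepsilon_0\Theta_0)^2$. So $2\Theta_0E_0\leq1-\phi_0\leq2\varepsilon_0\Theta_0$, that is, $E_0\leq\varepsilon_0$. This proves (6.1).

Finally, if $d_k=\varrho^k$ with $t^2<\varrho<1$, then $\varepsilon_{N-1}/\varepsilon_0\geq(1-\varrho)\varrho^{N-1}$. This contradicts (6.1) for large $N$. ∎

**Remark 6.1.** A factor linear in $k$ is needed in (6.1). Comparing $\phi_k(\lambda_N)$ with $\phi_k(\lambda_k)$ as above gives $1-\phi_k(\lambda_N)\leq2\varepsilon_k/a$. With (2.5) and $\Theta_k(\lambda_N)\geq(k+1)/b$, this shows that $\varepsilon_k\geq(k+1)E_k/\kappa$.

Now let $Z_0$ be the lower shift matrix, and take $T_N+4I=(I-tZ_0)(I-tZ_0)^T$. Choose $\beta_0$ so that $\lambda_{opt}=4$, and pad to $[a,b]=[(1-t)^2,(1+t)^2]$. Then $\beta_0\geq a$, $\varepsilon_0<1$ and $E_k\geq w_{k+1}=\beta_0^2t^{2(k+1)}$. Therefore
$$
\varepsilon_k\geq\frac{a^2}{\kappa}(k+1)\,t^{2(k+1)},\qquad 0\leq k<N.
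$$
The bound stated for suitably large $k$ in [11, Theorem 4.11] is at most $20\,b\,t^{2(k+1)}$. It therefore cannot hold from a threshold independent of the dimension, and we have not used it.

**Example 2: one slow step.** A CG step always removes a fraction of order at least $1/\kappa$ of the squared energy error. An early GLTR step can remove a much smaller fraction of the multiplier error.

**Theorem 6.2.** *Under (1.3), for $1\leq k\leq N$,*
$$
\frac{\lambda_{opt}-\lambda_{k-1}}{\lambda_k-\lambda_{k-1}}\leq2\kappa+\frac{\kappa^2}{k+1}, \tag{6.2}
$$
*which is (1.7). There is an absolute constant $c>0$ such that, for every $\kappa>1$ and $k\geq1$, some TRS with condition number $\kappa$ makes the left side at least $c$ times the right side.*

*Proof.* Theorem 4.3 gives $\varepsilon_{k-1}\theta_k/d_k\leq\kappa(\kappa+2\theta_{k-1})$. Dividing by $\theta_k\geq\max\{k+1,\theta_{k-1}\}$ proves (6.2).

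For sharpness put $K=\kappa/352$. If $K<6$, the right side of (6.2) is bounded by an absolute constant and the left side is at least $1$. Then any problem from Theorem 6.1(i) with $N\geq k$ will do.

If $K\geq6$, let $\mu=\min\{3k,K\}$ and $L=K^2/(6\mu)\geq1$. Take $N=k+1$ and
$$
d_j=2^{-j}\quad(j\leq k),\qquad d_{k+1}=Ld_k.
$$
Up to index $k$ the coefficients in (1.5) are at most $2$, so $\hat\tau_j=3j$ is a supersolution there. Hence $\min\{\tau_j,K\}\leq\mu$ for $j\leq k$.

At an index $l\leq k$ we have $\varepsilon_{l-1}\leq3L2^{-l}$, so the left side of (1.6) is at most $6L\mu=K^2$. At index $k+1$ it is at most $2L\mu+K\leq K^2$. Thus $\Gamma\leq K$, and Theorem 1.1(ii) realizes the history with condition number $\kappa$. Finally,
$$
\frac{\varepsilon_{k-1}}{d_k}>L=\max\Big\{\frac{K^2}{18k},\frac K6\Big\},
$$
which is at least an absolute multiple of the right side of (6.2). ∎

**Example 3: repeated surges.** Call an index $k$ an *$L$-surge* if $d_{k+1}\geq Ld_k$. At a large surge the multipliers seem to have settled and then move again. One surge is possible with $\kappa$ of order $\sqrt L$, but each further surge raises the exponent.

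**Theorem 6.3.** *Let $L\geq2$ and $r\geq1$. The infimum of $\kappa$ over all TRSs that satisfy (1.3) and have at least $r$ $L$-surges lies between $\frac18L^{1-2^{-r}}$ and $2816\,L^{1-2^{-r}}$.*

*Proof.* Put $\mu_i=L^{1-2^{-i}}$, so that $\mu_0=1$, $\mu_i\leq L$ and $\mu_i^2=L\mu_{i-1}$.

Let $k_1<\cdots<k_r$ be surges. By (1.5), $\tau_{k_i+1}^2\geq L\tau_{k_i}$. Since $\tau_k$ increases, induction gives $\tau_{k_i}\geq\mu_{i-1}$. The term $j=k=k_r$ of (1.6) then yields $L\min\{\mu_{r-1},\Gamma\}\leq\Gamma^2$, so $\Gamma\geq\mu_r$. Theorem 1.1(i) gives the lower bound.

For the upper bound take $N=2r$ and
$$
d_{2i-1}=L^{-2i},\qquad d_{2i}=L^{1-2i},\qquad i=1,\ldots,r.
$$
This history has $r$ surges, and $\varepsilon_{2i-1}\leq\varepsilon_{2i-2}\leq2L^{1-2i}$. By Theorem 1.1(ii), it suffices to prove that $\Gamma\leq8\mu_r$.

Suppose first that $L^{2^{-r}}<2$, so that $L<2\mu_r$. For $k\in\{2i-1,2i\}$,
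$$
\varepsilon_{k-1}\sum_{j=1}^k\frac1{d_j}\leq2L^{1-2i}\sum_{l=1}^i\Big(1+\frac1L\Big)L^{2l}\leq4L.
$$
Hence $\Gamma\leq4L<8\mu_r$.

Suppose next that $L^{2^{-r}}\geq2$. Then $\mu_i\geq2\mu_{i-1}$ for $1\leq i\leq r$. The coefficient of $\tau_j$ in (1.5) is at most $2L$ for odd $j$, at most $2$ for even $j$, and equal to $1$ for $j=k$. So $\hat\tau_j=10\mu_{\lfloor j/2\rfloor}$ is a supersolution: with $i=\lfloor k/2\rfloor$, the right side of (1.5) is at most
$$
1+\sum_{l=1}^i(20L\mu_{l-1}+20\mu_l)+10\mu_i\leq1+40\mu_i^2+50\mu_i\leq100\mu_i^2.
$$
For $k\in\{2i-1,2i\}$ it follows that
$$
\varepsilon_{k-1}\Sigma_k\leq2L^{1-2i}\sum_{l=1}^i10\Big(\mu_{l-1}+\frac{\mu_l}L\Big)L^{2l}\leq\frac{160}3L\mu_{i-1}\leq64\mu_r^2.
$$
Hence $\Gamma\leq8\mu_r$ in this case too. ∎

## 7. Conclusion

In the easy case with all iterates on the boundary, the multipliers of the GLTR method can follow any finite, positive, strictly increasing sequence, independently of the residual norms. The least condition number compatible with the sequence equals $\Gamma$ up to an absolute factor. This gives the sharp order of the progress in a single step and of the conditioning needed for repeated surges. A separate argument shows that the factor $t^2$ of Jia and Wang is the exact threshold for prescribing geometrically decaying increments.

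Two questions remain open. We have not determined the least condition number exactly, and the constants $8$ and $352$ have not been optimized. Also, if $\alpha_n+\lambda_{opt}$ is prescribed and is smaller than $5(\lambda_{opt}-\lambda_0)$, the lower bound of Theorem 1.1 still holds, but we have not proved a converse.

## References

[1] S. Adachi, S. Iwata, Y. Nakatsukasa, and A. Takeda, *Solving the trust-region subproblem by a generalized eigenvalue problem*, SIAM J. Optim., 27 (2017), pp. 269–291.

[2] Y. Carmon and J. C. Duchi, *Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems*, in Advances in Neural Information Processing Systems 31, 2018; arXiv:1806.09222.

[3] A. R. Conn, N. I. M. Gould, and Ph. L. Toint, *Trust-Region Methods*, SIAM, Philadelphia, 2000.

[4] J. Duintjer Tebbens and G. Meurant, *Any Ritz value behavior is possible for Arnoldi and for GMRES*, SIAM J. Matrix Anal. Appl., 33 (2012), pp. 958–978.

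[5] B. Feng and G. Wu, *On convergence of the generalized Lanczos trust-region method for trust-region subproblems*, arXiv:2207.12674.

[6] W. Gander, G. H. Golub, and U. von Matt, *A constrained eigenvalue problem*, Linear Algebra Appl., 114/115 (1989), pp. 815–839.

[7] N. I. M. Gould, S. Lucidi, M. Roma, and Ph. L. Toint, *Solving the trust-region subproblem using the Lanczos method*, SIAM J. Optim., 9 (1999), pp. 504–525.

[8] N. I. M. Gould and V. Simoncini, *Error estimates for iterative algorithms for minimizing regularized quadratic subproblems*, Optim. Methods Softw., 35 (2020), pp. 304–328.

[9] A. Greenbaum, V. Pták, and Z. Strakoš, *Any nonincreasing convergence curve is possible for GMRES*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 465–469.

[10] M. R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 409–436.

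[11] Z. Jia and F. Wang, *The convergence of the generalized Lanczos trust-region method for the trust-region subproblem*, SIAM J. Optim., 31 (2021), pp. 887–914. Statements and numbering are cited from the 2019 preprint, arXiv:1908.02094.

[12] L. Lukšan, C. Matonoha, and J. Vlček, *On Lagrange multipliers of trust-region subproblems*, BIT, 48 (2008), pp. 763–768.

[13] G. Meurant, *On prescribing the convergence behavior of the conjugate gradient algorithm*, Numer. Algorithms, 84 (2020), pp. 1353–1380.

[14] L. Miclo, *An example of application of discrete Hardy's inequalities*, Markov Process. Related Fields, 5 (1999), pp. 319–330.

[15] B. Muckenhoupt, *Hardy's inequality with weights*, Studia Math., 44 (1972), pp. 31–38.

[16] L.-H. Zhang, C. Shen, and R.-C. Li, *On the generalized Lanczos trust-region method*, SIAM J. Optim., 27 (2017), pp. 2110–2142.

[17] Y. Zhou, Z. Bai, and R.-C. Li, *Linear constrained Rayleigh quotient optimization: theory and algorithms*, arXiv:1911.02770.
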